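# The Value of Post-processing in Differentially Private Multivariate Distribution Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cumulative distribution function (CDF) can be released privately by expanding the empirical CDF in a function space, perturbing the coefficients, and moving to the nearest valid CDF. This paper determines how much accuracy the last step contributes. We consider $n$ records in $[0,1]^d$, the $L^2$ loss, and concentrated differential privacy with parameter $\epsilon$. Let $N=n\epsilon$ and $\kappa=d/\log N$. We find a function $\gamma$, defined by a univariate extremal problem, such that the minimax error is $N^{-\gamma(\kappa)}$ and the smallest error of a linear method is $N^{1-2\gamma(\kappa/2)}$. Both formulas hold up to factors polynomial in $d$, with no logarithmic loss in $N$. Post-processing attains the minimax rate. Its gain is about $2^d$ in low dimension and reaches $N^{1/2-o(1)}$ in high dimension. Sparse approximation cannot replace it: when $d/\log N\to\infty$, private matching pursuit has error at least $N^{-o(1)}$ for every orthonormal dictionary.

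## I. Introduction

The joint CDF of a dataset records the fraction of its points below every combination of thresholds. It determines all marginals and all range counts, which makes it a natural summary to publish under differential privacy (DP).

Tao and Sarwate [1] build private CDFs from three operations: projection onto a fixed function space, selection of dictionary atoms by matching pursuit, and post-processing by isotonic regression. They prove that post-processing does not increase the error, and they observe that it helps in practice. On the evidence of a bivariate experiment, they recommend matching pursuit for high-dimensional data. We ask the following question. *As the dimension grows, how much of the achievable accuracy is due to post-processing, and could a better function space or dictionary take its place?*

The univariate problem has been studied through wavelets [2], trees [3] and Chebyshev moments [4], and the optimal order of the error for prefix sums is now known [5], [6]. In fixed dimension, the factorization norm of grid boxes has order $\log^d$ of the grid size [7]. Nonlinear methods have been observed to beat all matrix mechanisms on range queries [8]. For general linear queries, Nikolov, Talwar and Zhang [9] combined correlated Gaussian noise with least-squares projection. The work closest to ours is that of Nikolov [10], who optimizes the noise covariance. His mechanism is optimal within a factor polylogarithmic in the sizes of the dataset and the domain. Data-independent noise [11] and unbiased mechanisms [12] have related characterizations.

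These general results express the error through an optimization over the whole domain, whose size here is exponential in $d$. They do not give its value for CDFs. Our contributions are as follows.

- We determine the minimax error over all mechanisms, and over all linear mechanisms, up to factors polynomial in $d$. One univariate quantity governs both.
- We show that projection, perturbation and post-processing together attain the minimax rate, and we evaluate the gain from the last step in each regime.
- We show that, in high dimension, selection from an orthonormal dictionary does not improve the error exponent of linear methods to first order.

Several tools are borrowed. Our mechanism is that of [9], [10] with a particular covariance, and our privacy lower bound is a tracing argument in the manner of [13]. Tensorizing a first-order optimality condition goes back to Gallager [14]. Power sums of singular values are standard for tensor product problems [15]. Lower bounds on sparse approximation in arbitrary orthonormal systems originate with Kashin [16].

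## II. Background

### A. Differential Privacy

Two datasets are neighbors if one record is replaced. We call a mechanism **$\epsilon$-private** if it satisfies $\epsilon^2/2$ zero-concentrated DP. That is, the Rényi divergence of each order $\alpha>1$ between its outputs on neighbors is at most $\alpha\epsilon^2/2$. We use the following facts from [17].

- Adding independent Gaussian noise of standard deviation $\Delta/\epsilon$ to each coordinate of a statistic with $\ell_2$ sensitivity $\Delta$ is $\epsilon$-private, and post-processing preserves this.
- For datasets differing in $g$ records, the guarantee holds with $g\epsilon$ in place of $\epsilon$.
- Pure $\epsilon$-DP implies $\epsilon$-privacy, which implies $(\epsilon^2/2+\epsilon\sqrt{2\log(1/\delta)},\delta)$-DP.

Throughout, $0<\epsilon\le1$ and $N=n\epsilon\ge3$. The letters $c,C$ denote positive absolute constants that may change from line to line.

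### B. CDF Estimation

We work in $H=L^2([0,1]^d)$ with norm $\|\cdot\|$. Passing to the cube $[-1,1]^d$ of [1] multiplies every error by the same factor. For $x\in[0,1]^d$ and a dataset $D=(x_1,\dots,x_n)$, define
$$h_x(t)=\prod_{j=1}^d\mathbb I(x_j\le t_j),\qquad F_D=\frac1n\sum_{i=1}^n h_{x_i}.$$
Thus $F_D$ is the empirical CDF. Note that $\|h_x\|\le1$, $h_{\mathbf 0}=1$ and $h_{\mathbf 1}=0$ in $H$. The risk of a mechanism $\mathcal M$ with values in $H$ is
$$R(\mathcal M)=\sup_D\big(\mathbb E\|\mathcal M(D)-F_D\|^2\big)^{1/2}.$$

*1) Linear mechanisms.* We call $\mathcal M$ **linear** if $\mathbb E\mathcal M(D)=\frac1n\sum_i\Psi(x_i)$ for some map $\Psi$ into $H$. Bias and data-dependent noise are allowed. The class contains every fixed function space with any centered noise, including polynomial projection, histograms and trees before post-processing. We write $R^{\mathrm{lin}}$ for the infimum of the risk over linear $\epsilon$-private mechanisms, and $R^*$ for the infimum over all $\epsilon$-private mechanisms.

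*2) Post-processing.* By this we mean replacing an estimate with the nearest CDF, in $H$, of a probability measure on $[0,1]^d$. For $d=1$ this is the isotonic regression of [1]. For $d\ge2$ it requires every box to have nonnegative mass, which is stronger than monotonicity in each coordinate.

## III. CDF Estimation as a Spectral Problem

For a finitely supported probability measure $\nu$ on $[0,1]^d$, define
$$T_\nu:L^2(\nu)\to H,\qquad T_\nu f=\int f(x)\,h_x\,d\nu(x).$$
Its singular values $s_1(\nu)\ge s_2(\nu)\ge\cdots$ satisfy $\sum_k s_k^2=\int\|h_x\|^2d\nu\le1$. The singular values of a product measure are the products of those of its factors. Our basic quantity involves only the case $d=1$:
$$\Gamma(q)=\sup_{\nu\text{ on }[0,1]}\ \sum_k s_k(\nu)^q,\qquad 1<q\le2 .$$
This function is nonincreasing and lower semicontinuous, and $\Gamma(2)=1$. All lemmas are proved in the Appendix.

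**Lemma 1 (Endpoint Behavior of $\Gamma$).**

(a) Uniformly on $(1,2]$, $\Gamma(q)=\frac1{\pi(q-1)}+O(1)$.

(b) As $\beta\downarrow0$, $\Gamma(2-2\beta)=1+2^{-(1+o(1))/\beta}$.

For real $K\ge1$ and $\kappa>0$, define
$$U_q(K)=\Gamma(q)^{d/q}K^{1-1/q},\qquad W(K)=\min_{1<q\le2}U_q(K),\qquad \gamma(\kappa)=\max_{1<q\le2}\frac{1-\kappa\log\Gamma(q)}{q}.$$
The extrema exist because $\Gamma$ is lower semicontinuous and blows up at $1$. We have $W\ge1$, and with $\kappa=d/\log N$,
$$\frac{W(N)}N=N^{-\gamma(\kappa)},\qquad \frac{W(N^2)}N=N^{1-2\gamma(\kappa/2)}. \tag{1}$$

**Theorem 1 (Minimax and Linear Risks).** For all $d\ge1$ and $N\ge3$, with $\kappa=d/\log N$,
$$c\,d^{-3}N^{-\gamma(\kappa)}\le R^*\le C\,d\,N^{-\gamma(\kappa)},$$
$$c\,d^{-3}N^{1-2\gamma(\kappa/2)}\le R^{\mathrm{lin}}\le 6\,N^{1-2\gamma(\kappa/2)}.$$
The first upper bound is attained by post-processing a linear mechanism. Both lower bounds also hold under $(\epsilon,\delta)$-DP with $\delta\le n^{-2}$.

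Theorem 1 follows from (1) and Theorems 2–4 below. Informally, $W(K)/N$ is the noise incurred by releasing $K$ coefficients. A linear method needs $N^2$ coefficients to control its bias. Post-processing suppresses the noise in all but about $N$ of them.

## IV. Projection onto a Fixed Function Space

### A. Choice of Basis

Let $L=\lceil dN^2\rceil$ and $X=\{0,1/L,\dots,1\}$. Let $\mathcal F\subset H$ be the space of functions that are constant on each of the $L^d$ grid cells.

**Lemma 2 (Noise Shape).** For each $q\in(1,2]$ there is a positive definite operator $A$ on $\mathcal F$, the tensor power of a univariate operator, with $\|A^{-1}h_x\|\le1$ for all $x\in X^d$. For every $K\ge1$, its eigenvalues $a_1\ge a_2\ge\cdots$ satisfy
$$\sum_{k\le K}a_k^2\le4U_q(K)^2,\qquad a_k^2\le \frac{4U_q(K)^2}{K}\quad\text{for }k>K. \tag{2}$$

Let $P_K$ be the orthogonal projection onto the eigenfunctions of $A$ with index at most $K$.

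### B. Privacy-preserving Projection

**Algorithm 1.** *Input:* a dataset $D$ and a parameter $q$.

1. Round every coordinate down to $X$, and let $\bar F$ be the resulting empirical CDF.
2. Draw a standard Gaussian vector $\mathbf z$ in $\mathcal F$, and set $Z=(2/N)A\mathbf z$.
3. Release $Y=\bar F+Z$.

Rounding changes each $h_x$ on a set of volume at most $d/L$. Hence $\|\bar F-F_D\|\le1/N$.

**Theorem 2 (Linear Upper Bound).** Algorithm 1 is $\epsilon$-private. For a suitable $q$, the linear mechanism $P_{N^2}Y$ has risk at most $6W(N^2)/N$.

*Proof.* By Lemma 2, $A^{-1}\bar F$ has sensitivity at most $2/n$. Therefore $A^{-1}Y=A^{-1}\bar F+(2/N)\mathbf z$ is $\epsilon$-private.

Take $K=N^2$ and choose $q$ with $U_q(K)=W(K)$. Since $\|A^{-1}\bar F\|\le1$, (2) gives
$$\|(I-P_K)\bar F\|^2\le\frac{4W(K)^2}{N^2},\qquad \mathbb E\|P_KZ\|^2\le\frac{16W(K)^2}{N^2}.$$
The risk is thus at most $(\sqrt{20}\,W(K)+1)/N\le6W(K)/N$. ∎

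### C. Effect of Post-processing

**Theorem 3 (Upper Bound after Post-processing).** For a suitable $q$, the nearest CDF $\tilde F$ to $Y$ has risk at most $Cd\,W(N)/N$.

*Proof.* The orthogonal projection of any $h_x$ onto $\mathcal F$ is a convex combination of the functions $h_y$ with $y\in X^d$. Since $Y\in\mathcal F$, the nearest CDF lies in the convex hull of these functions.

Put $G=\sqrt{2d\log(L+1)}$ and $K=GN$, and choose $q$ with $U_q(K)=W(K)$. Write $\Delta=\tilde F-\bar F$ and $Z'=(I-P_K)Z$. The variational inequality for projection onto a convex set gives
$$\|\Delta\|^2\le\langle Z,\Delta\rangle\le\tfrac12\|P_KZ\|^2+\tfrac12\|\Delta\|^2+\max_{y\in X^d}\langle Z',h_y\rangle-\langle Z',\bar F\rangle .$$
The last term has mean zero. Each $\langle Z',h_y\rangle$ is a centered Gaussian with standard deviation
$$\frac2N\big\|(I-P_K)A^2A^{-1}h_y\big\|\le\frac{8W(K)^2}{NK}.$$
The expected maximum of these $(L+1)^d$ variables is at most $G$ times this bound. Consequently,
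$$\mathbb E\|\Delta\|^2\le\frac{16W(K)^2}{N^2}+\frac{16G\,W(K)^2}{NK}=\frac{32W(K)^2}{N^2},$$
and the risk is at most $7W(GN)/N$.

It remains to remove $G$. Let $q_*$ attain $W(N)$, and put $\theta=1-1/q_*\le1/2$ and $\ell=\log N$. Then $W(GN)\le G^\theta W(N)$.

If $\ell\le d^2$, then $G\le Cd^{3/2}$, so $G^\theta\le Cd$.

If $\ell>d^2$, then $G\le C\ell$. Testing $1-1/q=1/(2\ell)$ and using Lemma 1(a) gives $N^\theta\le W(N)\le(C\ell)^d$. Hence $\theta\le\log(C\ell)/\sqrt\ell$, and $G^\theta$ is bounded by an absolute constant. ∎

### D. Lower Bounds

The next lemma shows that $W(K)$ is nearly attained by the first $K$ singular values of a single measure. A direct large-deviation estimate would lose a factor exponential in $\sqrt d$. We avoid this loss by interpolating, one coordinate at a time, between near-optimizers for two adjacent values of $q$.

**Lemma 3 (Sums of Singular Values).** For every $K\ge3$ there is a product measure $\nu$ on $[0,1]^d$ with $\sum_{k\le K}s_k(\nu)\ge c\,d^{-3}W(K)$.

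**Theorem 4 (Lower Bounds).** Let $\mathcal M$ be $\epsilon$-private, or $(\epsilon,\delta)$-DP with $\delta\le n^{-2}$. Then $R(\mathcal M)\ge c\,d^{-3}W(N)/N$. If $\mathcal M$ is linear, then $R(\mathcal M)\ge c\,d^{-3}W(N^2)/N$.

*Proof.* Assume $R=R(\mathcal M)<\infty$, and define
$$g=\lfloor1/\epsilon\rfloor,\qquad r=\frac{nR}{g}\in[NR,2NR],\qquad \mathcal E(D)=\frac ng\big(\mathcal M(D)-F_D\big).$$
Then $\mathbb E\|\mathcal E(D)\|^2\le r^2$ for every $D$.

*Step 1: a consequence of privacy.* Let $D'$ contain a block of $g$ records at $\mathbf 1$, and let $D$ be obtained by moving that block to $x$. We claim that for every $v\in H$,
$$\mathbb E\langle v,h_x+\mathcal E(D)\rangle\le e\,\big(\mathbb E\langle v,\mathcal E(D')\rangle^2\big)^{1/2}+\frac{2\|v\|(1+r)}N. \tag{3}$$
The two inner products are the same function $\varphi(y)=(n/g)\langle v,y-F_{D'}\rangle$ of the output, under the laws $P$ of $\mathcal M(D)$ and $Q$ of $\mathcal M(D')$.

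If $\mathcal M$ is $\epsilon$-private, then $\int(dP/dQ)^2dQ\le e^{g^2\epsilon^2}\le e$, and (3) follows from Cauchy–Schwarz.

Under $(\epsilon,\delta)$-DP, group privacy shows that $P'=(P-eQ)_+$ has mass at most $eg\delta\le4/N^2$. Since $P\le eQ+P'$ and $P'\le P$,
$$\int|\varphi|\,dP\le e\|\varphi\|_{L^2(Q)}+\frac2N\|\varphi\|_{L^2(P)},$$
which again gives (3).

Taking $x=\mathbf 0$ and $v=1$ in (3) yields $1-r\le er+\frac23(1+r)$. Thus $r\ge1/14$.

*Step 2: test functions.* Fix $\nu$ and $K\le N^2$. Take a singular value decomposition
$$h_x-\int h_y\,d\nu(y)=\sum_k\sigma_ku_k(x)\psi_k$$
on the support of $\nu$, with $\sigma_1\ge\sigma_2\ge\cdots>0$. The $\psi_k$ are orthonormal in $H$, and the $u_k$ are orthonormal and centered in $L^2(\nu)$. Put $v(x)=\sum_{k\le K}u_k(x)\psi_k$ and $\Sigma=\sum_{k\le K}\sigma_k$. For $x\sim\nu$ and fixed $f\in H$,
$$\mathbb Ev(x)=0,\quad \mathbb E\|v(x)\|^2\le K,\quad \mathbb E\langle v(x),f\rangle^2\le\|f\|^2,\quad \mathbb E\langle v(x),h_x\rangle=\Sigma .$$
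Centering changes $T_\nu$ by a rank-one operator of norm at most one, so $\sum_{k\le K}s_k(\nu)\le\Sigma+1$.

Suppose that $x\sim\nu$ is independent of $D'$. Averaging (3) with $v=v(x)$ and applying Jensen's inequality gives
$$\Sigma+\mathbb E\langle v(x),\mathcal E(D)\rangle\le er+2(1+r). \tag{4}$$

*Step 3: arbitrary mechanisms.* Let $K=N$ and $t=\lfloor n/g\rfloor\ge N/2$. Form $D$ from $t$ blocks of $g$ records, placed at independent points $x_1,\dots,x_t\sim\nu$. Put the remaining records at $\mathbf 1$. Inequality (4) applies to each block, and
$$\Big|\mathbb E\Big\langle\frac1t\sum_iv(x_i),\mathcal E(D)\Big\rangle\Big|\le r\sqrt{K/t}\le\sqrt2\,r .$$
Averaging (4) over the blocks gives $\Sigma\le C(1+r)$.

*Step 4: linear mechanisms.* Let $K=N^2$, and let $D'$ have all its records at $\mathbf 1$. The bias $B(x)=\Psi(x)-h_x$ satisfies $\|B(x)\|\le R$, as the dataset with all records at $x$ shows. Given $x$, the mean of $\mathcal E(D)$ is $B(x)+(n/g-1)B(\mathbf 1)$. Since $v$ is centered,
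$$|\mathbb E\langle v(x),\mathcal E(D)\rangle|=|\mathbb E\langle v(x),B(x)\rangle|\le NR\le r .$$
Hence (4) again gives $\Sigma\le C(1+r)$.

In both cases $\sum_{k\le K}s_k(\nu)\le CNR$, because $r\ge1/14$. Lemma 3 completes the proof. ∎

## V. Sparse Approximation in Orthonormal Dictionaries

Matching pursuit is nonlinear, so the second bound of Theorem 4 does not cover it. The private version in [1, Algorithm 2] runs for $s$ rounds. Each round selects an atom and releases its inner product with the residual, with Laplace noise of scale $2s\Delta_{\mathrm{MP}}/\epsilon$. The common sensitivity bound $\Delta_{\mathrm{MP}}$ is at least $\|\phi\|_1/n$ for every atom $\phi$.

We use the two-point measure $\nu_{\eta,\rho}$ on $[0,1]$, which has mass $\eta$ at $\rho$ and mass $1-\eta$ at $0$. Its squared singular values satisfy $1\ge\lambda_1\ge\int(1-x)^2d\nu_{\eta,\rho}$ and $\lambda_1\lambda_2=\eta(1-\eta)\rho(1-\rho)$. Therefore
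$$\lambda_1\ge1-2\eta\rho,\qquad \lambda_2\ge\eta\rho(1-\eta)(1-\rho). \tag{5}$$
Selection is useful when coefficients are usually small but occasionally large. The next lemma limits this behavior for every possible atom.

**Lemma 4 (Fourth Moments of Coefficients).** Let $\eta\le1/2$ and $\omega\in(0,1)$ satisfy $3/\sqrt\eta\le\rho^{-\omega}$. Let $x$ have independent coordinates, each of which has law $\nu_{\eta,\rho}$ or is identically $0$. For every unit vector $\phi\in H$, the variable $f=\langle h_x,\phi\rangle$ satisfies $\mathbb Ef^4\le(\mathbb Ef^2)^{2-2\omega}$.

**Theorem 5 (Lower Bound for Sparse Approximation).** For every $\xi>0$ there is $\kappa_0$ with the following property. Fix $\kappa\ge\kappa_0$, let $N$ be sufficiently large, and let $d\ge\kappa\log N$. For every orthonormal dictionary in $H$, some $h_x$ is at distance at least
$$N^{-(1+\xi)/\log_2\kappa}$$
from every combination of at most $N^2$ atoms. The same quantity bounds from below the risk of private matching pursuit, before post-processing, at every sparsity level.

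*Proof.* We choose $\eta<1/2$ small in terms of $\xi$, then $\kappa_0$ large, and finally $N$ large. Set
$$d_0=\lceil\kappa\log N\rceil,\quad k=\Big\lceil\frac{(2+2\eta)\log N}{\log\kappa}\Big\rceil,\quad \rho=\frac k{2\eta d_0},\quad M=\lceil N^{2+\eta}\rceil,\quad \omega=\frac\eta{10}.$$
Then $k/d_0\le1/\kappa$. For large $\kappa_0$ we therefore have $\rho\le\eta$, and Lemma 4 applies. Let $x\sim\nu$ have its first $d_0$ coordinates independent with law $\nu_{\eta,\rho}$, and its other coordinates zero.

The squared singular value $\lambda_2^k\lambda_1^{d_0-k}$ of $T_\nu$ occurs at least $\binom{d_0}k\ge\kappa^k\ge2M$ times. A binomial variable with parameters $(d_0,k/d_0)$ equals its mode $k$ with probability at least $1/(d_0+1)$. With (5), this gives
$$\sum_{j>M}s_j(\nu)^2\ge\frac12\binom{d_0}k\lambda_2^k\lambda_1^{d_0-k}\ge\frac{\big((1-\eta)^2/2\big)^k}{2(d_0+1)}\ge N^{-(2+C\eta)/\log_2\kappa}. \tag{6}$$

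Complete the dictionary to an orthonormal basis $\{\phi_i\}$, and let $f_i=\langle h_x,\phi_i\rangle$. Discard the indices with $\mathbb Ef_i^2=0$ and order the others by decreasing $\mathbb Ef_i^2$. By Ky Fan's maximum principle, $\sum_{i>M}\mathbb Ef_i^2$ is at least the left side of (6). Since $\sum_i\mathbb Ef_i^2\le1$, we have $\mathbb Ef_i^2\le1/M$ for $i>M$. Lemma 4 then gives $\sum_{i>M}\mathbb Ef_i^4\le M^{2\omega-1}$.

By Cauchy–Schwarz, the squared distance from $h_x$ to the span of any $N^2$ or fewer atoms is at least
$$\sum_{i>M}f_i^2-N\Big(\sum_{i>M}f_i^4\Big)^{1/2}.$$
The expectation of this expression is at least $N^{-(2+C\eta)/\log_2\kappa}-N^{-\eta/4}$. With our choice of parameters, this exceeds $N^{-(2+2\xi)/\log_2\kappa}$, which proves the first claim.

For $s\le N^2$, the second claim follows by placing all records at the point $x$ just found. Suppose $s>N^2$, and put $\mu=n\Delta_{\mathrm{MP}}$. Every atom satisfies $|\langle1,\phi\rangle|\le\mu$, so the squared error at $F_D=1$ is at least $1-s\mu^2$. If $s\mu^2\le3/4$, the risk is thus at least $1/2$. Otherwise the noise scale $2s\mu/N$ exceeds $1$. Up to sign, the last noise variable is the inner product of the final residual with the last atom, so the risk then exceeds $1$. ∎

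## VI. Comparison of Methods

Write $\gamma_{\mathrm{lin}}(\kappa)=2\gamma(\kappa/2)-1$ for the exponent of linear mechanisms. The following proposition is proved in the Appendix.

**Proposition 1 (Shape of the Exponents).**

(a) For every $\kappa>0$, we have $\frac12<\gamma(\kappa)<1$ and $0<\gamma_{\mathrm{lin}}(\kappa)<\gamma(\kappa)$.

(b) As $\kappa\to0$, $\gamma(\kappa)=1-\kappa\log\frac e{\pi\kappa}+O(\kappa^2\log\frac1\kappa)$.

(c) As $\kappa\to\infty$, $\gamma(\kappa)=\frac12+\frac{1+o(1)}{2\log_2\kappa}$ and $\gamma_{\mathrm{lin}}(\kappa)=\frac{1+o(1)}{\log_2\kappa}$.

Combining this with Theorem 1 gives the following risks, up to factors polynomial in $d$.

| Dimension | Best linear mechanism | With post-processing (minimax) |
|---|---|---|
| $d\le(\log N)^{1/3}$ | $\frac1N\left(\frac{2e\log N}{\pi d}\right)^d$ | $\frac1N\left(\frac{e\log N}{\pi d}\right)^d$ |
| $d=\kappa\log N$ | $N^{-\gamma_{\mathrm{lin}}(\kappa)}$ | $N^{-\gamma(\kappa)}$ |
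| $d/\log N\to\infty$, $d=N^{o(1)}$ | $N^{-o(1)}$ | $N^{-1/2+o(1)}$ |

**Remark 1.** The gain from post-processing is $2^d$ in the first row, a positive power of $N$ in the second, and $N^{1/2-o(1)}$ in the third. The exponent in Theorem 5 agrees with $\gamma_{\mathrm{lin}}$ to first order as $\kappa\to\infty$. In the third row, neither a fixed space nor matching pursuit over an orthonormal dictionary attains any polynomial rate on its own.

**Remark 2.** For independent samples from a CDF $F$, we have $\mathbb E\|F_D-F\|^2\le1/(4n)$. Fix $\epsilon$ and $\kappa$, and let $d\sim\kappa\log n$. After post-processing, the error due to privacy is $o(n^{-1/2})$ for every $\kappa$. The risk of linear mechanisms exceeds $n^{-1/2}$ by a power of $n$ once $\gamma(\kappa/2)<3/4$.

## VII. Future Directions

We have not optimized the polynomial factors in $d$, and we know no closed form for $\Gamma$. The post-processing step is a quadratic program in $(L+1)^d$ variables, so a faster implementation would be valuable. Our lower bounds cover pure DP, but our upper bounds use Gaussian noise. Theorem 5 does not address non-orthogonal dictionaries, or matching pursuit followed by post-processing. Finally, all our risks are worst-case, and selection may still help on smoother classes of distributions.

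## References

[1] Y. Tao and A. D. Sarwate, "Functional approximation methods for differentially private distribution estimation," arXiv:2501.06620.

[2] X. Xiao, G. Wang, and J. Gehrke, "Differential privacy via wavelet transforms," *IEEE Trans. Knowl. Data Eng.*, 2011.

[3] V. A. Rameshwar, A. Tandon, and A. Sharma, "Optimal tree-based mechanisms for differentially private approximate CDFs," arXiv:2409.18573.

[4] C. Musco, C. Musco, L. Rosenblatt, and A. V. Singh, "Sharper bounds for Chebyshev moment matching, with applications," arXiv:2408.12385.

[5] M. Henzinger, J. Upadhyay, and S. Upadhyay, "Almost tight error bounds on differentially private continual counting," *SODA*, 2023.

[6] C. Harrison and E. Leeman, "Tight lower bounds for differentially private continual counting," arXiv:2609.17650.

[7] J. Matoušek, A. Nikolov, and K. Talwar, "Factorization norms and hereditary discrepancy," arXiv:1408.1376.

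[8] M. Hardt, K. Ligett, and F. McSherry, "A simple and practical algorithm for differentially private data release," arXiv:1012.4763.

[9] A. Nikolov, K. Talwar, and L. Zhang, "The geometry of differential privacy: The sparse and approximate cases," *STOC*, 2013.

[10] A. Nikolov, "An improved private mechanism for small databases," arXiv:1505.00244.

[11] A. Edmonds, A. Nikolov, and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," *STOC*, 2020.

[12] A. Nikolov and H. Tang, "General Gaussian noise mechanisms and their optimality for unbiased mean estimation," arXiv:2301.13850.

[13] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," *FOCS*, 2015.

[14] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, 1965.

[15] D. Krieg, "Algorithms and complexity for some multivariate problems," arXiv:1905.01166.

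[16] B. S. Kashin, "Approximation properties of complete orthonormal systems," *Trudy Mat. Inst. Steklov*, vol. 172, 1985.

[17] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.

[18] C. A. McCarthy, "$c_p$," *Israel J. Math.*, vol. 5, 1967.

[19] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## Appendix: Proofs

### Proof of Lemma 1

(a) Let $\{u\}$ denote the fractional part of $u$. For almost every $t$,
$$h_x(t)=\big(t-x+\tfrac12\big)+\big(\tfrac12-\{t-x\}\big).$$
Hence $T_\nu$ is an operator of rank at most two plus an operator $S$ built from shifts of the sawtooth function. In the Fourier basis, $SS^*$ has diagonal entry $(2\pi l)^{-2}$ at each frequency $l\ne0$, and zero at $l=0$. Jensen's inequality, applied to each diagonal entry, gives $\operatorname{tr}(SS^*)^{q/2}\le2\zeta(q)(2\pi)^{-q}$. Since $s_1,s_2\le1$ and $s_{k+2}(\nu)\le s_k(S)$,
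$$\Gamma(q)\le2+2\zeta(q)(2\pi)^{-q}.$$

For uniform measures on increasingly fine grids, the kernel of $T_\nu T_\nu^*$ converges uniformly to $\min(t,t')$. The eigenvalues of this kernel are $(\pi(k-\frac12))^{-2}$, so $\Gamma(q)\ge\pi^{-q}\zeta(q)$. Both bounds equal $\frac1{\pi(q-1)}+O(1)$.

(b) For the lower bound, fix $\xi>0$, put $u=(2+\xi)^{-1/\beta}$, and apply (5) with $\eta=\rho=\sqrt u$. For small $\beta$,
$$\Gamma(2-2\beta)\ge1-2u+(1-\sqrt u)^2u^{1-\beta}\ge1+\xi u/2 .$$
Since $\xi$ is arbitrary, the lower bound follows.

For the upper bound, fix $\nu$ with mean $m>0$; the case $m=0$ is trivial. Put $\lambda_k=s_k(\nu)^2$ and $\tau=\sum_{k\ge2}\lambda_k$. Then $\lambda_1=1-m-\tau$. Also $\lambda_1\ge\int(1-x)^2d\nu\ge1-2m$, so $\tau\le m$.

Replacing $h_x$ by $h_x-1=-\mathbb I_{[0,x)}$ changes $T_\nu$ by rank one. Split $\nu$ over the intervals $(2^{-j-1},2^{-j}]$ for $j\ge0$, with masses $\eta_j$. By scaling and reflection, the $3/2$-th powers of the singular values of the $j$-th piece sum to at most $\Gamma(3/2)(\eta_j2^{-j})^{3/4}$. The map $Q\mapsto\operatorname{tr}Q^{3/4}$ is subadditive on positive operators [18]. Therefore
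$$\sum_{k\ge2}\lambda_k^{3/4}\le C\sum_{j\ge0}\min(2m,2^{-j})^{3/4}\le Cm^{3/4}\log(e/m).$$

Let $\beta\le1/8$ and $y=C^4\log^4(e/m)/m$. Hölder's inequality, the weighted arithmetic–geometric mean inequality and $\tau\le m$ give
$$\sum_{k\ge2}\lambda_k^{1-\beta}\le\tau^{1-4\beta}m^{4\beta}y^\beta\le\tfrac12(m+\tau)y^\beta .$$
By concavity, $\lambda_1^{1-\beta}\le1-(1-\beta)(m+\tau)$. Thus
$$\sum_k\lambda_k^{1-\beta}-1\le(m+\tau)\big(\tfrac12y^\beta-(1-\beta)\big).$$
The right side is positive only if $y\ge2^{1/\beta}/4$, which forces $m\le2^{-(1-o(1))/\beta}$. In that case it is at most $my^\beta\le2^{-(1-o(1))/\beta}$, uniformly in $\nu$. ∎

### Proof of Lemma 2

For $q=2$, take $A=I$. Otherwise put $a=q/2$ and $1/p=1/q-1/2$, and first let $d=1$. Fix $\eta>0$. Among probability measures $\nu$ on $X$, choose one that maximizes $J=\operatorname{tr}Q^a$, where $Q=T_\nu T_\nu^*+\eta I$ acts on the $L$-dimensional space of step functions. Then $J\le\Gamma(q)+L\eta^a$.

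Moving $\nu$ toward the point mass at $x\in X$ cannot increase $J$. Differentiating in this direction gives
$$\langle Q^{a-1}h_x,h_x\rangle\le\operatorname{tr}\big(Q^{a-1}(Q-\eta I)\big)\le J .$$
So $A_1=J^{1/2}Q^{(1-a)/2}$ satisfies $\|A_1^{-1}h_x\|\le1$. Because $p(1-a)/2=a$, its eigenvalues have $\ell_p$ norm $J^{1/2+1/p}=J^{1/q}$.

For general $d$, take $A=A_1^{\otimes d}$, with $\eta$ so small that $J^{d/q}\le2\Gamma(q)^{d/q}$. Since $h_x$ is a tensor product, $\|A^{-1}h_x\|\le1$. The eigenvalues of $A$ have $\ell_p$ norm at most $2\Gamma(q)^{d/q}$. Hölder's inequality gives the first bound in (2), and $a_k\le2\Gamma(q)^{d/q}k^{-1/p}$ gives the second. ∎

### Proof of Lemma 3

Let $\Lambda=\log K$ and $m=\lceil\Lambda\rceil$, and consider the grid $\theta\in\{1/(2m),2/(2m),\dots,1/2\}$. For each grid point put $q=1/(1-\theta)$ and $b_\theta=\Gamma(q)^{1/q}$. By the definition of $W$,
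$$b_\theta^d\ge W(K)K^{-\theta}. \tag{7}$$
Choose $\nu_\theta$ on $[0,1]$ whose singular values satisfy $\|s\|_q\ge2^{-1/d}b_\theta$. For $\theta=1/2$, take the point mass at $0$.

Draw an index $k$ with probability $w_k=s_k^q/\|s\|_q^q$, and define the random variable $I_\theta=\log(1/w_k)\ge0$. Then
$$s_k=\|s\|_q\,w_k\,e^{\theta I_\theta}. \tag{8}$$
By Lemma 1(a) and $\Gamma\ge1$, the function $\Gamma(q)$ is within constant factors of $1/(q-1)$. Hence, for an absolute constant $C_0$,
$$\mathbb Ee^{\theta I_\theta/2}=\frac{\sum_ks_k^{(q+1)/2}}{\big(\sum_ks_k^q\big)^{1-\theta/2}}\le\frac{4\,\Gamma((q+1)/2)}{\Gamma(q)^{1-\theta/2}}\le C_0. \tag{9}$$

Now let $\theta$ be the smallest grid point at which a sum of $d$ independent copies of $I_\theta$ is at most $\Lambda$ with probability at least $1/2$. Such a point exists because $I_{1/2}=0$. Put $\theta'=\theta-1/(2m)$. Take independent copies $I_1,\dots,I_d$ of $I_\theta$ and, if $\theta'>0$, further independent copies $I_1',\dots,I_d'$ of $I_{\theta'}$. Define
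$$J_j=I'_1+\dots+I'_j+I_{j+1}+\dots+I_d,\qquad \nu^{(j)}=\nu_{\theta'}^{\otimes j}\otimes\nu_\theta^{\otimes(d-j)} .$$

Each multi-index with $J_j\le\Lambda$ has probability at least $1/K$, so there are at most $K$ of them. Summing their singular values, and using (7), (8) and $K^{\theta-\theta'}\le e$, we obtain
$$\sum_{k\le K}s_k(\nu^{(j)})\ge\frac{W(K)}{2e}\,\mathbb E\big[e^{-\theta'(\Lambda-J_j)}\,\mathbb I(J_j\le\Lambda)\big]. \tag{10}$$
If $\theta'=0$, the case $j=0$ proves the lemma.

Otherwise, the minimality of $\theta$ and the independence of $J_0$ and $J_d$ give $\mathbb P(J_0\le\Lambda<J_d)\ge1/4$. By (9), Markov's inequality and a union bound, $\max_ie^{\theta'I_i'/2}\le8C_0d$ with probability at least $7/8$. When both events occur, some $j<d$ satisfies
$$J_j\le\Lambda<J_{j+1}\le J_j+I'_{j+1},$$
and for this $j$ we have $e^{-\theta'(\Lambda-J_j)}\ge(8C_0d)^{-2}$. The expectations in (10), summed over $0\le j<d$, are therefore at least $\frac18(8C_0d)^{-2}$. One of them is at least $c\,d^{-3}$. ∎

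### Proof of Lemma 4

In one random coordinate, write $h_x=\bar h+\chi(x)h'$. Here $\chi$ is the standardized indicator of $x=\rho$, $\bar h=1-\eta\,\mathbb I_{[0,\rho)}$, and $h'=-\sqrt{\eta(1-\eta)}\,\mathbb I_{[0,\rho)}$. For $\psi\in L^2([0,1])$, Cauchy–Schwarz gives
$$\langle\psi,\bar h\rangle^2+\rho^{-1}\langle\psi,h'\rangle^2\le\int_0^1\psi^2\bar h^2+\eta(1-\eta)\int_0^\rho\psi^2\le\|\psi\|^2 .$$
So $\psi\mapsto(\langle\psi,\bar h\rangle,\rho^{-1/2}\langle\psi,h'\rangle)$ is a contraction. In a coordinate fixed at $0$, the map $\psi\mapsto\langle\psi,1\rangle$ is also a contraction.

Expand $f=\sum_S\hat f(S)\prod_{j\in S}\chi(x_j)$ over subsets $S$ of the random coordinates. Applying the tensor product of these contractions to $\phi$ gives $\sum_S\rho^{-|S|}\hat f(S)^2\le1$.

We use the general hypercontractivity theorem [19, Ch. 10]. For independent bits whose outcomes each have probability at least $\eta$, it states that $(\mathbb Ef^4)^{1/2}\le\sum_S(3/\sqrt\eta)^{|S|}\hat f(S)^2$. By the hypothesis on $\omega$ and Hölder's inequality,
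$$(\mathbb Ef^4)^{1/2}\le\sum_S\rho^{-\omega|S|}\hat f(S)^2\le\Big(\sum_S\hat f(S)^2\Big)^{1-\omega}=(\mathbb Ef^2)^{1-\omega}.\qquad∎$$

### Proof of Proposition 1

Substituting $q=2-2\beta$ gives
$$\gamma(\kappa)-\frac12=\max_{0\le\beta<1/2}\frac{\beta-\kappa\log\Gamma(2-2\beta)}{2(1-\beta)}. \tag{11}$$

(a) By Lemma 1(b), the fraction in (11) is positive for small $\beta>0$. Hence $\gamma>1/2$ and $\gamma_{\mathrm{lin}}>0$. The maximum defining $\gamma$ is attained at some $q>1$, so $\gamma<1$. If $q$ is optimal at $\kappa/2$, then
$$2\gamma(\kappa/2)=\frac1q+\frac{1-\kappa\log\Gamma(q)}q<1+\gamma(\kappa).$$

(b) With $\theta=1-1/q$, Lemma 1(a) gives
$$1-\gamma(\kappa)=\min_{0<\theta\le1/2}\Big[\theta+\kappa\log\frac1{\pi\theta}+O\Big(\kappa\theta\log\frac1\theta\Big)\Big].$$
For $\kappa\le1/e$ we have $\theta\log(1/\theta)\le(\theta+\kappa)\log(1/\kappa)$. The error term thus changes the coefficient of $\theta$ by $O(\kappa\log(1/\kappa))$ and adds $O(\kappa^2\log(1/\kappa))$. The function $a\theta+\kappa\log\frac1{\pi\theta}$ has minimum $\kappa\log\frac{ea}{\pi\kappa}$, attained at $\theta=\kappa/a$. The claim follows.

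(c) Fix $\xi\in(0,1)$. At $\beta=(1-\xi)/\log_2\kappa$, Lemma 1(b) gives $\kappa\log\Gamma(2-2\beta)=o(\beta)$. At $\beta=(1+\xi)/\log_2\kappa$, it gives $\kappa\log\Gamma(2-2\beta)\to\infty$. By the monotonicity of $\Gamma$, the fraction in (11) is then negative for all larger $\beta$. Hence $(2\gamma(\kappa)-1)\log_2\kappa\to1$, which yields both expansions. ∎
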